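# Interaction of Pseudo-Independent Submodels: Tractability and Undecidability Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-independent (PI) model is described by a Markov network together with marginal independences that the network does not display. To understand how PI submodels interact, one must know which further marginal independences such a description forces.

We classify this implication problem by the graphs allowed as blocks (biconnected components) of the network. Variables have finite domains whose sizes are not fixed in advance. If every allowed block is complete, the problem is solvable in polynomial time. If any allowed block is incomplete, the problem is undecidable, even for strictly positive distributions and statements of bounded size.

For decomposable networks, undecidability begins with cliques of three variables, and statements on at most 23 variables suffice. It follows that no algorithm decides whether one prescribed PI submodel can be present while other prescribed ones are absent.

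**Keywords:** belief networks, pseudo-independence, marginal independence, implication, undecidability.

## 1 Introduction

In a *pseudo-independent* (PI) model, a group of variables is dependent although parts of the group are marginally independent. Such models defeat learning algorithms that add one link at a time [15], and multi-link methods have been developed for them [6].

Xiang, Hu, Cercone and Hamilton [14] asked how several PI submodels of one domain are related. They ordered submodels by the links they share, and used this order to analyze learning. A full answer would say which combinations of submodels are possible in a given network. As we show in Section 2, this requires knowing which marginal independences follow from a graph together with other marginal independences.

Each kind of information is well understood alone. Implication among marginal independences has a complete calculus and a polynomial algorithm [2, 10]. Graph separation gives all consequences of a Markov network [3]. On the other hand, implication among arbitrary conditional independences is undecidable [8, 7], and so is implication from two Bayesian network structures [9]. Those reductions use functional dependence, and hence zero probabilities. For Gaussian variables, Boege et al. [1, Question 2.19] ask for a combinatorial criterion for the consequences of a Markov network combined with marginal independences.

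We settle the discrete problem, with marginal conclusions, for every class of networks specified by its allowed blocks. When all blocks are complete, one splitting rule yields every consequence in polynomial time. The case of a single block is the theorem of [2]. When any incomplete block is allowed, copies of that block suffice to simulate a Turing machine. Two triangles sharing a link form such a block. Thus the sharing of links studied in [14], in its smallest form, already rules out a complete effective theory. The counterexamples in our reduction are strictly positive, and each violates the conclusion by a full PI model.

Section 2 gives the definitions, and Section 3 treats complete blocks. Section 4 encodes a machine by linear equations. Section 5 realizes these equations in networks with an incomplete block. Section 6 draws the consequences for PI submodels.

## 2 Overview of PI models and implication

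A *probabilistic domain model* (PDM) is a joint distribution of a finite set $N$ of variables, each with finitely many values. It is *positive* if every configuration has positive probability. We write $I(A,C,B)$ when $A$ and $B$ are independent given $C$. A *marginal statement* $I(A,B)$, for disjoint nonempty $A$ and $B$, means $I(A,\emptyset,B)$. Its *size* is $|A\cup B|$.

An undirected graph $G$ on $N$ is an *I-map* if $I(A,C,B)$ holds whenever $C$ separates $A$ from $B$. This is the case whenever the distribution is a product of factors on complete subsets of $G$. We use the standard rules of decomposition, weak union and contraction [11].

A set of at least two variables is *collectively dependent* if no two of its members are independent given its other members. A partition of $N$ is *marginally independent* if any two variables from different elements are independent. The following notions are from [14]. The second consists of conditions (S4) and (S5) there.

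**Definition 1 (PI submodel)** *A set of at least three variables is a* full PI model *if it is collectively dependent and each proper subset is mutually independent. A set is a* PI submodel *if it is collectively dependent and meets at least two elements of some marginally independent partition of $N$.*

Lemma 2 says that a marginal statement amounts to the absence of certain collectively dependent sets.

**Lemma 2** *In a PDM, $I(A,B)$ holds if and only if no collectively dependent subset of $A\cup B$ meets both $A$ and $B$.*

*Proof.* Necessity follows from decomposition and weak union. Conversely, suppose $I(A,B)$ fails, and take a minimal $U\subseteq A\cup B$ for which $U\cap A$ and $U\cap B$ are dependent. If $X,X'\in U$ were independent given the rest of $U$, then
$$P(U)=P(U\setminus\{X\})\,P(U\setminus\{X'\})\,/\,P(U\setminus\{X,X'\}),$$
with $1/0$ read as $0$. By minimality, each of the three terms is a function of $U\cap A$ times a function of $U\cap B$. The same then holds for $P(U)$, a contradiction. $\square$

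In particular, a set that is not mutually independent, but whose proper subsets all are, is collectively dependent.

**Definition 3 (Implication)** *An* instance *consists of a graph $G$, a finite set $\Sigma$ of marginal statements (the premises), and a marginal statement $\sigma$. It is* valid *for a class of distributions if every member that has I-map $G$ and satisfies $\Sigma$ also satisfies $\sigma$.*

Call a class *admissible* if it contains all positive PDMs. It may also contain any other distributions, including ones with infinite or continuous domains.

A *block* of $G$ is a maximal connected subgraph that has at least two nodes and no cut node of its own. A decomposable Markov network has a chordal graph. The blocks of a chordal graph are all complete exactly when no two maximal cliques share a link.

## 3 What follows when all blocks are complete?

Throughout this section all blocks of $G$ are complete. Form the forest whose nodes are the variables and the blocks, with each block adjacent to its variables. Let $U$ be a set of at least two variables in one component of $G$, and let $\mathcal T_U$ be the smallest subtree containing $U$. Its leaves lie in $U$.

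**Definition 4 (Splitting)** *Given a statement $I(A,B)$, delete the nodes of $A\cup B$ from $\mathcal T_U$. The remaining components are* pieces. *The* boundary *of a piece is the set of deleted nodes adjacent to it in $\mathcal T_U$. A piece is* free *if it contains no member of $U$. The statement* splits *$U$ if the boundary of some free piece meets both $A$ and $B$.*

Fix such a piece. The path to it from any member of $U$ enters from a unique boundary node $v$, possibly that member itself. Let $U_v$ consist of the members entering from $v$. It is nonempty because all leaves lie in $U$. Let $U_A$ and $U_B$ be the unions of the $U_v$ over boundary nodes in $A$ and in $B$, respectively.

Lemma 5 says that splitting is sound.

**Lemma 5** *If $G$ is an I-map and $I(A,B)$ holds, then $I(U_A,U_B)$ holds.*

*Proof.* In $G$, a boundary node $v$ separates $U_v\setminus\{v\}$ from the other boundary nodes and their sets. Hence, for bounded functions $f_v$,
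$$E\prod_v f_v(U_v)=E\prod_v E[f_v(U_v)\mid v].$$
By $I(A,B)$, the right side factors into the part over $A$ and the part over $B$. Apply the same identity to each part. $\square$

Lemma 6 says that a set which cannot be split can be made dependent across every partition.

**Lemma 6** *If no statement of $\Sigma$ splits $U$, then some positive PDM has I-map $G$, satisfies $\Sigma$, and violates $I(U',U\setminus U')$ for every nonempty proper subset $U'$ of $U$.*

*Proof.* Variables outside $\mathcal T_U$ are independent fair coins. A variable $v$ in $\mathcal T_U$ is a vector of signs $x_{vC}$, one for each block $C$ adjacent to it in $\mathcal T_U$. If $v\in U$, all vectors are allowed. Otherwise its domain consists of the vectors whose product is $1$. Relative to the uniform distribution on these domains, take the density
$$\prod_{C\in\mathcal T_U}\Big(1+\tfrac12\prod_{v\in C\cap\mathcal T_U}x_{vC}\Big).$$

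Expand the product into terms indexed by sets of blocks. A term survives averaging over $v\in U$ only if it uses no block at $v$. It survives averaging over $v\notin U$ only if it uses all or none of the blocks of $\mathcal T_U$ at $v$. Since $\mathcal T_U$ is connected, the density has mean one. It is positive and has I-map $G$.

Let $I(A,B)\in\Sigma$. Averaging over the variables outside $A\cup B$ gives one factor for each piece. By the same rule, this factor is $1$ unless the piece is free, and in that case it depends only on the boundary. Each such boundary lies within $A$ or within $B$. So $I(A,B)$ holds.

Finally, put $\chi_v=\prod_C x_{vC}$. For nonempty $U'\subseteq U$, a term contributes to $E\prod_{v\in U'}\chi_v$ only if it uses all blocks at members of $U'$, none at members of $U\setminus U'$, and all or none at every other variable. By connectivity, the expectation is zero for $U'\ne U$ and positive for $U'=U$. Hence $U'$ and $U\setminus U'$ are dependent. $\square$

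**Algorithm 1** *Split*

*Input: a graph $G$ with complete blocks, premises $\Sigma$, and $\sigma=I(A_0,B_0)$.*

*begin*

1. partition $A_0\cup B_0$ according to the components of $G$;
2. while some premise $I(A,B)$ splits some part $U$, replace $U$ by $U_A$ and $U_B$;
3. return *valid* if no part meets both $A_0$ and $B_0$, and *invalid* otherwise.

*end*

**Theorem 7** *For graphs whose blocks are all complete, Algorithm 1 decides validity in polynomial time, for every admissible class.*

*Proof.* By Lemma 5, the parts remain mutually independent in every distribution that has I-map $G$ and satisfies $\Sigma$. So the answer *valid* is correct. If a final part meets both $A_0$ and $B_0$, Lemma 6 gives a positive counterexample. There are fewer than $|N|$ splits, and testing one premise on one part takes a traversal of the forest. $\square$

Now consider two triangles $\{a,b,c\}$ and $\{b,c,d\}$ that share a link. We call this graph the *diamond*. The premise $I(\{a,b\},\{c\})$ forces $I(\{a\},\{b\},\{d\})$, which is neither marginal nor a separation in the graph. We shall use consequences of this kind to enforce equations between linear operators.

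## 4 Encoding a machine by linear equations

We use deterministic Turing machines started on a blank one-way tape. They never move off its left end, and they halt only in an accepting or a rejecting state. It is standard that no decidable set contains all accepting machines and no rejecting machine.

Lemma 8 is a convenient form of the word problem. Its proof follows Post [12], with finite models in the spirit of Gurevich [4]. Word problems also underlie the reductions in [5, 7, 8].

**Lemma 8** *From a machine one can compute letters $1,\dots,n$, two of which are named $c$ and $\omega$, and finitely many equations $ab=td$. Here $t$ is an extra letter, $a,d\in\{1,\dots,n\}$, $b\in\{1,\dots,n,t\}$ and $b\neq d$. They have the following properties.*

1. *If the machine accepts, then any linear maps $T_s$ of a vector space that satisfy the equations and $T_\omega=0$ also satisfy $T_t^kT_c=0$ for some $k\ge1$.*
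2. *If it rejects, then some real square matrices $\rho(s)$ satisfy the equations with $\rho(t)=\mathrm{Id}$, $\rho(\omega)=0$ and $\rho(c)\ne0$.*

*Proof.* Write a configuration as a word, with the state before the scanned symbol and an end marker $\dashv$. A right move gives a rule $qx\to yq'$. A left move gives a rule $x'qx\to q'x'y$ for each tape symbol $x'$. For each nonhalting state add $q{\dashv}\to q\square{\dashv}$, where $\square$ is the blank. No rule shortens a word, and a word with exactly one state symbol admits at most one rewriting step.

Introduce a letter $[w]$ whenever $w$ is a single symbol, or a nonempty prefix of $q_0{\dashv}$ or of either side of a rule. Put $c=[q_0{\dashv}]$, and let $\omega$ be the letter of the accepting state. The equations are
$$[w]\,t=t\,[w],\qquad [w][x]=t\,[wx],\qquad [u]\,t=t\,[v].$$
The second is imposed whenever $x$ is a symbol and $[w],[wx]$ are letters. The third is imposed for each rule $u\to v$.

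(1) The map $T_t$ commutes with all the others. For a word $w$, let $T(w)$ be the product of the maps of its symbols. Whenever $[w]$ is a letter, induction gives $T(w)=T_t^{|w|-1}T_{[w]}$. Hence each rule gives $T_t^{|v|}T(u)=T_t^{|u|}T(v)$.

Call $w$ *null* if $T_t^kT(w)=0$ for some $k$. A word that rewrites to a null word is null. The accepting configuration is null because $T_\omega=0$. Therefore $q_0{\dashv}$ is null, which proves (1).

(2) Let $\mathcal L$ be the set of words that rewrite, in zero or more steps, to the final configuration of the run. It is finite, because rules do not shorten words. None of its words contains the accepting state. By determinism, $xuy\in\mathcal L$ if and only if $xvy\in\mathcal L$, for every rule $u\to v$ and all words $x,y$.

Put $\mathcal L_y=\{x:xy\in\mathcal L\}$. Take the distinct nonempty sets $\mathcal L_y$ as the basis of a finite-dimensional space, and identify the empty set with zero. Let $\rho([w])$ send $\mathcal L_y$ to $\mathcal L_{wy}=\{x:xw\in\mathcal L_y\}$. With $\rho(t)=\mathrm{Id}$, all equations hold and $\rho(\omega)=0$. Also $\rho(c)\ne0$, since $q_0{\dashv}\in\mathcal L$. $\square$

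Next we rewrite these equations in a form that a network can enforce.

**Definition 9 (Diagram)** *A* diagram *has two disjoint finite sets of indices, the rows $R$ and the columns $K$, called its sides. It also has a set of* arrows *$(i,k,j)$, where $i\ne k$ lie on one side and $j$ lies on the other. We then call $i$ and $k$* linked. *Distinct arrows must have distinct underlying sets.*

*A* solution *assigns a real Hilbert space $\mathcal H_i$ to each index, bounded maps $M_{ik}=M_{ki}^*:\mathcal H_k\to\mathcal H_i$ to linked indices, and bounded maps $F_{ij}=F_{ji}^*:\mathcal H_j\to\mathcal H_i$ to indices on opposite sides, such that*
$$F_{ij}=M_{ik}F_{kj}\quad\text{for every arrow }(i,k,j).\tag{1}$$

**Lemma 10** *From a machine one can compute a diagram in which each index is linked to at most three others. It has linked rows $\omega^-,\omega^+$, a row $t$ and a column $r'$ with the following properties.*

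1. *If the machine accepts, every solution with $M_{\omega^+\omega^-}=0$ has $F_{tr'}=0$.*
2. *If it rejects, then for some fixed $\kappa$ there are solutions on $\mathbb R^\kappa$ with $M_{\omega^+\omega^-}=0$ and $F_{tr'}\ne0$, in which all the maps $M_{ik}$ are arbitrarily small.*

*Proof.* A *cell* is a pair consisting of a row and a column. We describe arrows as steps between cells.

- A *row step* from $(k,j)$ to $(i,j)$ is the arrow $(i,k,j)$.
- A *column step* from $(i,j)$ to $(i,j')$ is the arrow $(j,j',i)$. By taking adjoints, it asserts $F_{ij}=F_{ij'}M_{j'j}$.

There is a root cell $(o,r)$, and we write $F=F_{or}$. Suppose a chain of steps from the root visits the rows $o=i_0,\dots,i_p$ and the columns $r=j_0,\dots,j_q$. Induction on its length gives
$$M_{i_pi_{p-1}}\cdots M_{i_1i_0}\,F=F_{i_pj_q}\,M_{j_qj_{q-1}}\cdots M_{j_1j_0}.\tag{2}$$

*Rows.* Take the letters of Lemma 8. The rows are $o$, $t$, and $\alpha_s,\beta_s,s^-,s^+$ for $1\le s\le n$. The *route* of $s$ is
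$$o,\ \alpha_1,\dots,\alpha_s,\ s^-,\ s^+,\ \beta_s,\dots,\beta_1,\ o.$$
The route of $t$ is $o,t,o$, and we put $t^-=t^+=t$. Let $T_s$ be the composition of the maps $M$ along the route of $s$. In particular, $T_t=M_{to}^*M_{to}$. Below, we omit the rows $\alpha$ and $\beta$ when listing parts of routes.

*Columns.* Create numbered *tasks*: first one for each of the $n+1$ letters, then one for each equation. A letter task $e$ has columns $u_e,e_1,v_e$. An equation task $e$ has columns $u_e,e_1,e_2,e_3$. The remaining columns are $r$ and $r'$.

*Arrows.* Every chain of task $e$ starts at the root and takes column steps through $u_1,\dots,u_e$. It then follows a line of Table 1, using row steps within an entry and a column step between entries. A letter chain continues from $(o,e_1)$ by column steps through $v_e,\dots,v_1,r$.

**Table 1.** The chains of task $e$.

| Task | column $u_e$ | column $e_1$ | column $e_2$ | column $e_3$ |
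|---|---|---|---|---|
| letter $s$ | $o,s^-,s^+$ | $s^+,o$ | | |
| $ab=td$, first chain | $o,b^-,b^+$ | $b^+,o,a^-$ | $a^-$ | $a^-,a^+,o$ |
| $ab=td$, second chain | $o,d^-,d^+$ | $d^+$ | $d^+,o,t$ | $t,o$ |

Finally, add the row steps $o,c^-,c^+$ in column $r$, the arrow $(r',r,c^+)$, and the row steps $c^+,o,t$ in column $r'$. These give
$$F_{tr'}=M_{to}\,T_c\,F\,M_{rr'}.\tag{3}$$

Each index is linked to at most three others. The only linked pair used in both directions is $\{o,t\}$, and never within one column. So distinct arrows have distinct underlying sets.

(1) By (2), the chain of letter $s$ gives $T_sF=FX$ for some map $X$. Hence the range of $F$ is invariant under every $T_s$. The two chains of an equation visit the same columns and end in the same cell, so $T_aT_bF=T_tT_dF$. Also $T_\omega=0$.

Apply Lemma 8 to the restrictions of the $T_s$ to the range of $F$. It gives $T_t^kT_cF=0$ for some $k\geq1$. The maps $(M_{to}^*M_{to})^k$ and $M_{to}$ have the same kernel. Thus $M_{to}T_cF=0$, and (3) gives $F_{tr'}=0$.

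(2) Let $\kappa$ be the order of the matrices $\rho(s)$, and let $\varepsilon>0$. Put $M=\varepsilon\,\mathrm{Id}$ on all linked pairs, except that
$$M_{s^+s^-}=\varepsilon^{2n+2-2s}\rho(s)\ \ (s\le n),\qquad M_{to}=\varepsilon^{n+2}\,\mathrm{Id},\qquad M_{v_ee_1}=\varepsilon^{2n+3-2e}\rho(s).$$
In the last formula, $e$ is the task of letter $s$. All exponents are positive, and $T_s=\varepsilon^{2n+4}\rho(s)$ for every letter.

Put $F_{or}=\mathrm{Id}$, $F_{ov_e}=\varepsilon^e\,\mathrm{Id}$ and $F_{c^+r'}=\varepsilon F_{c^+r}$. Unused cells get zero. Each other cell gets the value dictated by the step that enters it; a column step divides by $\varepsilon$. Since $b\ne d$ and $a,d\ne t$, this step is unique except at the cells $(o,e_3)$. There the two values are $\varepsilon^{-e-3}T_aT_b$ and $\varepsilon^{-e-3}T_tT_d$, which agree.

The steps along $v_e,\dots,v_1,r$ hold by definition. The step from $(o,e_1)$ to $(o,v_e)$ holds because
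$$F_{oe_1}=\varepsilon^{-e-1}T_s=F_{ov_e}M_{v_ee_1}.$$
By (3), $F_{tr'}$ is a nonzero multiple of $\rho(c)$. Now let $\varepsilon\to0$. $\square$

## 5 Networks with an incomplete block

Fix a 2-connected graph $Q$ that is not complete. Choose two nonadjacent nodes, called the *entry* and the *exit*, and let $S$ be the set of neighbours of the exit. By Menger's theorem, two internally disjoint paths join the entry to the exit. Cut each at its first node in $S$. This gives two paths from the entry to distinct nodes $Z,W\in S$.

Take the diagram of Lemma 10. Each index has at most nine others within two links. So we can greedily partition each side into at most ten classes, such that two members of a class are neither linked nor linked to a common index. Write $L(k)$ for the class of $k$.

The graph $G$ has a node $H$ and one *leg* for each nonempty class $\lambda=\{k_1,\dots,k_p\}$. The leg is a sequence of $p+1$ copies of $Q$. The entry of the first copy is $H$, and the exit of each copy is the entry of the next. In the $l$-th copy, for $l\le p$, the objects $Z,W,S$ are named $Z_{k_l},W_{k_l},S_{k_l}$. In the last copy, one neighbour of the entry is named $Y_\lambda$. Let $Y$ be the set of all $Y_\lambda$, and put $Y_{-\lambda}=Y\setminus\{Y_\lambda\}$. Every block of $G$ is a copy of $Q$.

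For each arrow $(i,k,j)$, with $\lambda=L(k)$, take the premise
$$I\big(\{Z_i,Z_k\},\ \{Z_j\}\cup(S_k\setminus\{Z_k\})\cup Y_{-\lambda}\big).\tag{4}$$
Add the premises $I(\{Z_{\omega^-}\},\{Z_{\omega^+}\})$ and $I(\{Z_t\},Y)$. The conclusion is
$$\sigma=I(\{Z_t\},\ Y\cup\{Z_{r'}\}).$$
Since $|Y|\le20$ and $2\le|S|\le|Q|-2$, every statement has size at most $|Q|+19$.

Lemma 11 shows that the premises enforce the diagram.

**Lemma 11** *If the machine accepts, then the instance is valid for arbitrary random variables.*

*Proof.* Let $\mathcal H_i$ be the space of square-integrable functions of $Z_i$ with mean zero. Fix a bounded measurable function $g$ of $Y$, and define bounded maps by
$$\langle\phi,M_{ik}\psi\rangle=E[\phi(Z_i)\psi(Z_k)],\qquad
\langle\phi,F_{ij}\psi\rangle=E[g(Y)\phi(Z_i)\psi(Z_j)].$$

Consider an arrow $(i,k,j)$ with $\lambda=L(k)$. The variables $Z_i,Z_j,Y_{-\lambda}$ lie on other legs, so $S_k$ separates them from $Y_\lambda$. Together with (4), weak union and contraction give $I(\{Z_i\},\{Z_k\},Y\cup\{Z_j\})$. We may therefore replace $\phi(Z_i)$ by $E[\phi(Z_i)\mid Z_k]=M_{ki}\phi$ in the definition of $F_{ij}$. This proves (1).

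The first added premise gives $M_{\omega^+\omega^-}=0$. By Lemma 10, $E[g(Y)\phi(Z_t)\psi(Z_{r'})]=0$ for all $\phi,\psi$ of mean zero. The second added premise gives the same equality for constant $\psi$. As $g$ was arbitrary, $\sigma$ holds. $\square$

For the rejecting case, we first choose the law of the variables $Z_i$ and $Y_\lambda$, and then extend it to the whole network. All densities below are relative to uniform distributions, so marginalizing means averaging. We apply marginalization and stochastic channels linearly to arbitrary real functions.

Take a solution from Lemma 10(2). Let each $Z_i$ take values in $\mathcal Z=\{\pm1\}^\kappa$, and each $Y_\lambda$ in $\{\pm1\}$. For linked $i,k$ put $p_{ik}=1+z_i^\top M_{ik}z_k$. Define
$$p_R=1+\sum_{\text{linked rows }\{i,k\}}z_i^\top M_{ik}z_k,$$
and define $p_K$ likewise for columns. For each arrow put
$$D_{ikj}=(z_i^\top M_{ik}z_k)\sum_{l\in L(k)}z_l^\top F_{lj}z_j\;-\;z_i^\top F_{ij}z_j.$$
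Finally, for $\delta>0$, let
$$f=p_R\,p_K+\delta\Big(\prod_\lambda y_\lambda\Big)\Big(\sum_{i\in R,\,j\in K}z_i^\top F_{ij}z_j+\sum_{\text{arrows}}D_{ikj}\Big).$$
The function $f$ has mean one. By choosing first the maps $M$ and then $\delta$ small, we can bring $f$, $p_R$ and $p_K$ as close to $1$ as we wish.

**Lemma 12** *For each arrow $(i,k,j)$, the marginal of $f$ on $Y$ and the variables indexed by $L(k)\cup\{i,j\}$ is*
$$p_{ik}\cdot\Big(1+\delta\Big(\prod_\lambda y_\lambda\Big)\sum_{l\in L(k)}z_l^\top F_{lj}z_j\Big).\tag{5}$$
*When $f$ is positive, it satisfies the two added premises, violates $\sigma$, and makes $Y\cup\{Z_t,Z_{r'}\}$ a full PI model.*

*Proof.* The function $D_{ikj}$ averages to zero over each of $z_i$, $z_j$ and $z_k$ separately. For $z_k$ this is equation (1). The only linked pair within $L(k)\cup\{i,j\}$ is $\{i,k\}$. So $p_Rp_K$ has marginal $p_{ik}$, and $D_{ikj}$ is the only arrow term that survives. Adding the surviving terms gives (5).

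The marginal on $Z_{\omega^-},Z_{\omega^+}$ is $1$. The marginal on $Y\cup\{Z_t,Z_{r'}\}$ is
$$1+\delta\Big(\prod_\lambda y_\lambda\Big)z_t^\top F_{tr'}z_{r'}.$$
It is not constant, but it averages to $1$ over any one variable. The remaining claims follow, using the remark after Lemma 2. $\square$

Lemma 13 is the main step. It turns the conditional independences in (5) into the marginal independences (4).

**Lemma 13** *If $f$, $p_R$ and $p_K$ are sufficiently close to $1$, then $f$ is a marginal of a positive PDM that has I-map $G$ and satisfies all premises (4).*

*Proof.* We fix all conditional distributions in advance, and then solve for the distribution of $H$.

*Step 1: the channels.* A *noisy copy* of a value equals that value with probability $1/2$, and is otherwise redrawn uniformly. This channel is positive, preserves the uniform distribution, and is invertible as a linear map.

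For a leg $\lambda=\{k_1,\dots,k_p\}$, define sets of *messages* by
$$\mathcal M_p=\{\pm1\},\qquad \mathcal M_{l-1}=\mathcal Z\times(\mathcal Z\times\mathcal M_l).$$
The value of $H$ consists of one message from $\mathcal M_0$ for each leg. In the $l$-th copy of $Q$, with $k=k_l$, proceed as follows.

- The entry determines a message $(z,w)\in\mathcal M_{l-1}$. Send $z$ along the path to $Z_k$ and $w$ along the path to $W_k$. Each node on a path holds a noisy copy of what it receives.
- The exit holds a noisy copy $z'$ of $Z_k$, a noisy copy $(x,m)$ of $W_k$, and an independent uniform $m'\in\mathcal M_l$.
- The message determined by the exit is $m$ if $x=z'$, and $m'$ otherwise. Call this rule the *gate*.

The variable $Y_\lambda$ is a noisy copy of the last message. All unused nodes are independent fair coins.

These conditional distributions are positive, and each is a product of factors on nodes and links of $G$. So every positive density of $H$ gives a positive PDM with I-map $G$. The channels do not depend on the maps $M$, $F$ or on $\delta$.

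*Step 2: one leg.* Suppose $\lambda$ consists of rows; the case of columns is symmetric. Let $O_l$ consist of $Y_{-\lambda}$, all variables $Z_i$ on other legs, and $Z_{k_1},\dots,Z_{k_l}$. Write $\xi$ for a configuration of $O_l$. Write $\eta$ for its restriction to $Y_{-\lambda}$ and the column variables.

Consider $f$ and all products $p_R\,\chi(\eta)$, where $\chi$ is an arbitrary function. Fixing $Y_\lambda,Z_{k_{l+1}},\dots,Z_{k_p}$ in any of these gives a function of $\xi$. Let $V_l$ be the linear span of all functions so obtained. For an arrow $(i,k,j)$ with $k=k_l$ we have:

> $(*)$ The marginal of any member of $V_l$ on $Z_i,Z_k,Z_j,Y_{-\lambda}$ is $p_{ik}$ times a function that does not involve $z_i$.

For $f$ this follows from (5). For $p_R\chi$ it holds because the marginal of $p_R$ on the variables indexed by $L(k)\cup\{i\}$ is $p_{ik}$.

For $l=p,\dots,0$ we construct real functions $g_l(\xi,m)$, with $m\in\mathcal M_l$, such that

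- (a) the channels after the $l$-th message carry $g_l$ to $f$;
- (b) $g_l(\cdot,m)\in V_l$ for every $m$.

Obtain $g_p$ from $f$ by inverting the noise on $Y_\lambda$. Now suppose $g_l$ is given, with $l\ge1$, and put $k=k_l$. Define the following functions.

- $\bar g(\xi)$ is the average of $g_l$ over $m$, and $\gamma=g_l-\bar g$.
- $\pi(\xi)$ is the marginal of $p_R$ on the row variables of $O_l$.
- $\Gamma(z_k,\eta,m)$ is the average of $\gamma$ over the row variables other than $Z_k$.
- $\Gamma'$ is the function such that $\Gamma'(z',\eta,m)$ has expectation $\Gamma(z_k,\eta,m)$ when $z'$ is a noisy copy of $z_k$.

For the pair $(x,m)$ entering the gate, put
$$g^*(\xi,x,m)=\bar g(\xi)+|\mathcal Z|\Big(\gamma(\xi,m)-\pi(\xi)\,\Gamma(z_k,\eta,m)+\pi(\xi)\,\Gamma'(x,\eta,m)\Big).\tag{6}$$
The average of $g^*$ over $m$ is $\bar g$. Hence, for given $z'$, the gate carries $g^*$ to
$$\frac{g^*(\xi,z',m)+(|\mathcal Z|-1)\,\bar g(\xi)}{|\mathcal Z|}
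=g_l(\xi,m)+\pi(\xi)\big(\Gamma'(z',\eta,m)-\Gamma(z_k,\eta,m)\big).$$
Its expectation over the noisy copy $z'$ is $g_l$.

Invert the noise on $(x,m)$ in $g^*$ to obtain a function $g_l^\circ$ of $O_l$ and $W_k$. Then invert the noise along the two paths to obtain $g_{l-1}$. This gives (a). Fixing $z_k,x,m$ in (6) leaves a member of $V_{l-1}$, and the inversions take linear combinations of these functions. This gives (b).

We next verify the factorization required by (4). For an arrow $(i,k,j)$, marginalize (6) to $Z_i,Z_k,Z_j,Y_{-\lambda},x,m$.

- By (a), $\bar g$ is a marginal of $f$ that omits $Y_\lambda$. It therefore contributes $p_{ik}$.
- By $(*)$, $\gamma$ contributes $p_{ik}$ times a function free of $z_i$. Averaging over $z_i$ shows that this function is the marginal of $\Gamma$. So the contributions of $\gamma$ and $\pi\Gamma$ cancel.
- The term $\pi\Gamma'$ contributes $p_{ik}$ times a function of $x,m,Z_j,Y_{-\lambda}$.

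The marginal is thus $p_{ik}$ times a function involving neither $z_i$ nor $z_k$. Inverting the noise on $(x,m)$ preserves this form. So (4) holds in any of our PDMs whose marginal on $O_l$ and $W_k$ is $g_l^\circ$, since the other members of $S_k$ are independent coins.

*Step 3: all legs together.* Let $P_\lambda$ be the linear map that takes a density of the initial message of leg $\lambda$ to the density of $Z_{k_1},\dots,Z_{k_p},Y_\lambda$. Write $g^\lambda$ for the function $g_0$ of that leg. Then $P_\lambda g^\lambda=f$.

If the two terms containing $\pi$ are omitted from (6), the construction still satisfies (a). It is then linear and acts only on the variables of leg $\lambda$. This gives a fixed right inverse $P_\lambda^-$ of $P_\lambda$ with $P_\lambda^-1=1$. Maps belonging to different legs commute. Put
$$h=\sum_\lambda\Big(\prod_{\mu\ne\lambda}P_\mu^-\Big)g^\lambda-(|Y|-1)\Big(\prod_\mu P_\mu^-\Big)f.$$
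For each $\lambda$,
$$\Big(\prod_{\mu\ne\lambda}P_\mu\Big)h=g^\lambda+(|Y|-1)P_\lambda^-f-(|Y|-1)P_\lambda^-f=g^\lambda.$$

Channels preserve means, so $h$ has mean one. Moreover, $h$ depends continuously on $(f,p_R,p_K)$, and equals $1$ when all three equal $1$. It is therefore positive when they are close enough to $1$. Give $H$ the density $h$. The resulting PDM has $f$ and every $g_l^\circ$ of every leg as marginals. $\square$

We can now state the classification.

**Theorem 14** *Fix an admissible class of distributions and a set $\mathcal B$ of graphs, each a single link or 2-connected. Consider instances in which every block of $G$ is isomorphic to a member of $\mathcal B$.*

1. *If every member of $\mathcal B$ is complete, validity is decidable in polynomial time.*
2. *If some $Q\in\mathcal B$ is not complete, validity is undecidable. This remains so when all blocks are copies of $Q$ and all statements have size at most $|Q|+19$.*

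*Proof.* Part 1 is Theorem 7. For part 2, the instance above is computable from the machine. If the machine accepts, it is valid by Lemma 11. If the machine rejects, Lemmas 12 and 13 give a positive PDM that refutes it. A decision procedure would therefore separate accepting from rejecting machines. $\square$

## 6 Consequences for PI submodels

The diamond is chordal, and gluing chordal graphs at cut nodes preserves chordality. A chordal graph without triangles is a forest. This gives the exact threshold in clique size.

**Corollary 15** *For every admissible class, validity over chordal graphs is decidable in polynomial time when cliques have at most two variables. It is undecidable when cliques have at most three variables, even for statements of size at most 23.*

Corollary 16 shows that even an infinite effective list of rules cannot describe the second case.

**Corollary 16** *For PDMs, and for positive PDMs, the valid instances in the second case of Corollary 15 are not recursively enumerable. No computable function of the instance bounds the domain sizes needed for a counterexample.*

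*Proof.* For given domain sizes, the existence of a counterexample is a first-order statement about real numbers, and hence decidable [13]. So the invalid instances are enumerable. Either an enumeration of the valid instances or a computable bound would then decide validity. $\square$

Finally, we return to the question of [14] in its own terms.

**Corollary 17** *The following problem is undecidable, both for PDMs and for positive PDMs. The input is a chordal graph with cliques of at most six variables, a partition of its variables, a set $U$, and a list of sets, where $U$ and the listed sets have at most 46 variables each. The question is whether there is a model with this I-map in which the partition is marginally independent, $U$ is a PI submodel, and no listed set is a PI submodel.*

*Proof.* Take the instance of Section 5 with $Q$ the diamond. Replace each variable $X$ by two adjacent variables $X',X''$, each adjacent to both copies of every neighbour of $X$. The new graph is chordal, with cliques of at most six variables. Partition the variables into these pairs. Let $U$ be the doubled set of variables of $\sigma$. For each premise $I(A,B)$, list all subsets of the doubled $A\cup B$ that meet both doubled sides.

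Suppose a model of the required kind exists, and regard each pair as one variable. Then $G$ is an I-map. Every listed set meets two elements of the partition, so none is collectively dependent. By Lemma 2 all premises hold, while $\sigma$ fails. By Lemma 11, the machine does not accept.

If the machine rejects, take the PDM of Lemma 13 and identify each domain with a cyclic group. Draw each $X'$ uniformly and independently, and put $X''=X-X'$. The result is positive and factors over the new graph. The partition is marginally independent and the doubled premises hold, so no listed set is collectively dependent. By the last formula in the proof of Lemma 12, every proper subset of $U$ is uniformly distributed, while $U$ is not. Hence $U$ is a PI submodel.

A decision procedure would again separate accepting from rejecting machines. $\square$

## 7 Conclusion

Whether marginal independences can be fully analyzed within a class of Markov networks specified by its blocks depends only on whether those blocks are complete. With complete blocks, repeated splitting finds every consequence. With copies of any one incomplete block, local statements can encode arbitrary computations. In decomposable networks, the change occurs when two cliques are allowed to share a link.

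The undecidability concerns reasoning about structure when domain sizes are not fixed. It does not apply to fixed domains, such as binary ones, or to testing a given distribution. It uses statements about groups of variables, and we have not tried to minimize their size. The Gaussian question of [1] is not settled by these arguments.
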